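# Perfect foresight is worth a doubly logarithmic factor of storage in multistage recourse problems with stage-wise independent uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much storage capacity replaces perfect foresight in a multistage dispatch problem with one store, convex costs and stage-wise independent uncertainty. Let $\varphi$ be the golden ratio. To earn a fraction $1-\epsilon$ of the savings of a clairvoyant operator, a nonanticipative operator needs, in the worst case, a store that is $2\log_\varphi\ln(1/\epsilon)+O(1)$ times as large. The factor does not depend on the horizon, the costs or the distributions. It is attained by an explicit policy that reassigns the clairvoyant's actions according to the rank of the current storage level. For investment planning, we show that (1) the stochastic optimum is at most $\log_\varphi\ln\rho+O(1)$ times the deterministic optimum, where $\rho$ measures how much the deterministic plan relies on storage, (2) this bound is asymptotically exact, and (3) with a two-state Markov chain in place of independence, the ratio can be of order $\rho$.

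## 1 Introduction

We consider investment problems

$$
\mathbf{MP}:\qquad v:=\min_{\mathbf z\in\mathcal Z,\ \mathbf S\in\mathcal S}\ f(\mathbf z)+\kappa(\mathbf S)+\sum_{i\in\mathcal I}\pi_i\,g_{i,\mathbf z}(S_i,S_i),\tag{1}
$$

where $S_i$ is the energy capacity of a store at node $i$ and $\mathbf z$ collects all other investments. The set $\mathcal S\subseteq\mathbb R_+^{\mathcal I}$ is a cone, $\kappa$ is linear, and $f$, $\kappa$ and $\pi_i$ are non-negative. Omitting the indices $i$ and $\mathbf z$, the cost of operating with capacity $S$ and initial level $s\in[0,S]$ is

$$
\mathbf{SP}(S,s):\qquad g(S,s):=\min\ \mathbb E\sum_{d=1}^{\mathbf d}c_d(r_d;b_d).\tag{2}
$$

Here $b_d$ is the random data of stage $d$, for example a day of wind output, and takes finitely many values. The vector $r_d$ lists the hourly withdrawals from the store during stage $d$, with negative entries for charging. The level must lie in $[0,S]$ after every hour, and $r_d$ may depend only on $b_1,\dots,b_d$. The function $c_d$ is the cost of the best dispatch of the rest of the system.

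The *deterministic* version of (2) lets each $r_d$ depend on all of $b_1,\dots,b_{\mathbf d}$. We write $g^{\rm F}$ for its value and $v^{\rm F}$ for the resulting value of (1). Without storage, both versions cost $g_0:=\sum_d\mathbb E\,c_d(0;b_d)$.

Mazzi, McKinnon and Zhang [14] developed an algorithm for investment problems with multistage recourse. In their case study, giving the operator foresight of the wind lowers the objective by 10.7% and changes the investment in batteries. Their stated assumptions include stage-wise independence. We ask what this assumption implies about the gap between the two models: how large can it be, and how much additional storage closes it?

### 1.1 Prior work

The effect of foresight on storage investment has been measured numerically in [14,15]. Lifshits and Setterqvist [13] compared clairvoyant and adaptive paths in a tube around a Brownian motion, which corresponds to a store with quadratic cost. Regret bounds for trading with storage are given in [2].

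Distribution-free comparisons with a clairvoyant are called prophet inequalities [12]. Several of them give the online player additional resources. Kennedy [11] found, in recursive form, the best constants comparing the maximum of independent values with the sum of several values chosen online. In our terms this is a store that is never recharged, with linear rewards. Ezra, Feldman and Nehama [9] count only the best of the values chosen. Brustle et al. [6] let the online player see several copies of the sequence, and show that $\Theta(\log\log(1/\epsilon))$ copies are needed. None of these models has replenishment.

Replenishment appears in the trading prophet problem of Correa et al. [7]. For independent linear prices, equal capacities and an initial stock, the best fraction of the clairvoyant's profit is $1/3$ [3]. For asymmetric buying and selling requests with initial inventory $B_0$, the fraction $1-O(\sqrt{\log B_0/B_0})$ was recently obtained from a linear relaxation [17].

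A relaxation that constrains only the expected level cannot give the rate proved here. If unit requests to charge and discharge arrive with equal probability, the relaxation serves all of them, whereas a store of size $k$ must reject a fraction of order $1/k$. Our analysis uses the fact that the clairvoyant respects its capacity on every path.

Three ideas are taken from earlier work. Alaei's policy [1] acts on the quantile of its own resource consumption. Greatest convex minorants are the standard tool of isotonic regression [4]. Running adaptively chosen rules on an independent copy of the data is the device used for decoupling [8] and for adaptivity gaps [5,10]. Fibonacci exponents also occur, for a different process, in Vöcking's load balancing scheme [16].

### 1.2 Contributions

Let $\varphi=(1+\sqrt5)/2$ and $\Lambda(t):=\log_\varphi\ln t$ for $t\ge e$. The paper gives

1. a nonanticipative policy that costs no more than the clairvoyant in any stage, and whose storage level has doubly exponential tails (Theorem 1);
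2. the inequality
$$g_0-g(kS,kS/2)\ \ge\ (1-\epsilon)\big(g_0-g^{\rm F}(S,s)\big)\qquad\text{for }k=2\Lambda(1/\epsilon)+88,$$
together with a proof that $k=2\Lambda(1/\epsilon)-16$ is not enough for any initial level (Theorems 2 and 5);
3. the worst-case ratio $v/v^{\rm F}=(1+o(1))\Lambda(\rho)$ for the investment problem (Theorems 4 and 5).

To our knowledge, no bound of this order was known for a rechargeable store with general convex costs. The main new tool is the inequality in Lemma 3.

### 1.3 Paper structure

Section 2 reduces each stage to one decision and states the assumptions. Section 3 defines the policy and bounds its storage level. Section 4 fits the policy into a finite store, and Section 5 applies it to investment planning. Section 6 gives the matching lower bounds, and Section 7 concludes.

## 2 Problem modification and assumptions

### 2.1 Problem modification

We choose the unit of energy so that the clairvoyant has capacity $S=1$. The cost of a net withdrawal $y$ in stage $d$ is defined as

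$$
\psi_d(y;b):=\min\Big\{c_d(r;b):\ \sum_h r_h=y,\ \ \Big|\sum_{h\le j}r_h\Big|\le1\ \text{ for every hour }j\Big\}.\tag{3}
$$

Our policies choose the cumulative net withdrawal $q_d$ at the end of stage $d$, with $q_0=0$. Within the stage they follow a minimiser of (3) for $y=q_d-q_{d-1}$. The cumulative withdrawal during stage $d$ therefore stays within distance 1 of $q_{d-1}$.

**Definition 1.** A *reference schedule* is a finitely valued random vector $(Y_1,\dots,Y_{\mathbf d})$ such that $|\sum_{d\in I}Y_d|\le1$ for every interval $I$ of stages. Its joint distribution with $(b_1,\dots,b_{\mathbf d})$ is arbitrary.

The net withdrawals $Y^*_d$ of an optimal clairvoyant solution form a reference schedule. Its hourly withdrawals are feasible in (3), and so is $r=0$ for $y=0$. Hence

$$
\sum_d\mathbb E\,\psi_d(Y_d^*;b_d)\le g^{\rm F}(1,s),\qquad \sum_d\mathbb E\,\psi_d(0;b_d)\le g_0.\tag{4}
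$$

### 2.2 Assumptions

**Condition 1.** The vectors $b_1,\dots,b_{\mathbf d}$ are independent. Each $c_d(\cdot;b)$ is closed and convex with values in $\mathbb R\cup\{+\infty\}$, and $c_d(0;b)$ is finite.

Condition 1 is assumed everywhere except in Proposition 1. It implies that $\psi_d(\cdot;b)$ is closed and convex. The stages need not be identically distributed. The condition covers linear programming models of merit orders, load shedding, networks, outages, random prices, power ratings and conversion losses. The storage level must be the only link between stages, so the ramping limits between days in [14] are not covered.

The second condition is used only where stated. It says that costs are non-negative and that stored energy can be discarded for free.

**Condition 2.** Each $c_d(\cdot;b)$ is non-negative and is non-increasing in every coordinate.

We write $z^+=\max(z,0)$ and $[z]=\min(z^+,1)$.

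## 3 Rank policy with valid bounds on the storage level

In this section the store is unbounded, and a reference schedule $Y$ is fixed.

### 3.1 Rank policy

Given $b_d$, the withdrawal $Y_d$ is still random, because it depends on the other stages. The policy uses the same distribution of withdrawals, but gives the smallest withdrawals to the histories in which its own store is most depleted. It then averages wherever this would reverse the order of two histories.

> **Algorithm 1: Rank policy**
>
> Set $q_0:=0$. For $d=1,\dots,\mathbf d$:
>
> 1. Let $Q$ be the non-decreasing step function on $(0,1)$ that has the distribution of $q_{d-1}$.
> 2. Observe $b_d=b$. Let $D^b$ be the non-increasing step function on $(0,1)$ that has the distribution of $Y_d$ given $b_d=b$.
> 3. Let $F(u):=\int_0^u(Q+D^b)$. Let $\check F$ be its greatest convex minorant on $[0,1]$, and set $R^b:=\check F'$.
> 4. Set $q_d$ to the value of $R^b$ on the interval where $Q=q_{d-1}$.

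Values at jump points are ignored. On an interval where $Q$ is constant, $F$ is concave, so $\check F$ is affine there and step 4 is well defined.

The variable $q_d$ is a function of $b_1,\dots,b_d$. By independence, given $b_d=b$ the pair $(q_{d-1},q_d)$ is distributed as $(Q(U),R^b(U))$ with $U$ uniform on $(0,1)$. Replacing $Y$ by $-Y$ replaces $q$ by $-q$, as one sees by substituting $1-u$ for $u$.

We define

$$
H_d(x):=\mathbb E(q_d-x)^+,\qquad A_d(w,b):=\int_0^1(w-D^b)^+=\mathbb E\big[(w-Y_d)^+\mid b_d=b\big].
$$

**Lemma 1.** *One step of Algorithm 1 has the following properties.*

*i) $\mathbb E[\psi(q_d-q_{d-1})\mid b_d=b]\le\int_0^1\psi(D^b)$ for every closed convex $\psi$.*

*ii) $\min(Q+D^b)\le R^b\le\max(Q+D^b)$.*

*iii) $H_d(x)=\mathbb E\max_w\{H_{d-1}(x-w)-A_d(w,b_d)\}$, and the maximum is attained at a value of $D^{b_d}$.*

*Proof.* Fix $b$ and omit it from the notation.

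i) The set $\{\check F<F\}$ is a finite union of open intervals, and outside it $R-Q=D$. On a component $(u_0,u_1)$ the function $R$ is constant, so both $R-Q$ and $D$ are non-increasing. Moreover,
$$\int_{u_0}^u(R-Q)\le\int_{u_0}^uD,$$
with equality at $u=u_1$. These are the hypotheses of the Hardy–Littlewood–Pólya majorisation inequality, which gives $\int_{u_0}^{u_1}\psi(R-Q)\le\int_{u_0}^{u_1}\psi(D)$.

ii) Every value of $R$ is an average of values of $Q+D$.

iii) The functions $F(u)-xu$ and $\check F(u)-xu$ have the same minimum, and $F(1)=\check F(1)$. Since $R$ is non-decreasing,
$$
\int_0^1(R-x)^+=\max_u\int_u^1(R-x)=\max_u\int_u^1(Q+D-x).
$$
For every $u$ and $w$,
$$
\int_u^1(Q+D-x)=\int_u^1(Q-x+w)-\int_u^1(w-D).
$$
The first integral on the right is at most $H_{d-1}(x-w)$, and the second is at most $A_d(w)$.

Given $w$, some $u$ makes the first bound an equality. This proves "$\ge$" in iii). Given an optimal $u$, choosing $w$ as a one-sided limit of $D$ at $u$ makes the second bound an equality. This proves "$\le$" and the claim about the maximiser. ∎

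Part i), applied to linear functions, gives $\mathbb Eq_d=\sum_{j\le d}\mathbb EY_j\in[-1,1]$.

### 3.2 Bounding envelopes

We first show that the terms $A_d$ pay for the overflow of a buffer of unit size.

**Lemma 2.** *Let $w_j$ and $y_j$, $j=1,\dots,n$, be real numbers with $\sum_{j\in I}y_j\le1$ for every interval $I$. Let $V_0=0$ and $V_j=[V_{j-1}+w_j]$. Then*
$$\sum_j(V_{j-1}+w_j-1)^+\le\sum_j(w_j-y_j)^+.$$

*Proof.* Cut the index set after each $j$ with $V_j=0$. In a piece that contains an overflow, let $I$ run from the first index to the last overflow. Along $I$ the buffer moves from 0 to 1 and is never clipped from below. The total overflow of the piece is therefore $\sum_Iw_j-1\le\sum_I(w_j-y_j)$. Summing over the pieces gives the result. ∎

**Definition 2.** A *profile* is a positive, non-decreasing, continuously differentiable and log-convex function $G$ on $\mathbb R$. It is *admissible at $x$* if

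$$
G'(x+1)\le G(x)\,G(x-1).\tag{5}
$$

For a probability distribution $\nu$ on $[0,1]$, the *envelope* is the harmonic mean
$$B(x,\nu):=\Big(\int G(x+z)\,\nu(dz)\Big)^{-1}.$$

Monotonicity gives $1/G(x+1)\le B(x,\nu)\le1/G(x)$.

**Lemma 3.** *Let $G$ be admissible at $x$. Let $V,w,w'$ be independent, where $V\sim\nu$ and $w,w'$ have the same distribution on $[-1,1]$. Let $\nu'$ be the distribution of $[V+w']$. Then*
$$\mathbb E\,B(x-w,\nu')\le B(x,\nu)+\mathbb E(V+w'-1)^+.$$

*Proof.* Define
$$
K:=\mathbb E\,G(x+V),\qquad o(w):=\mathbb E_V(V+w-1)^+,\qquad \Gamma(w,w'):=\mathbb E_V\,G(x-w+[V+w']).
$$
For fixed $w$ and $w'$,
$$
\begin{aligned}
\sqrt{\Gamma(w,w')\Gamma(w',w)}
&\ge\mathbb E_V\sqrt{G(x-w+[V+w'])\,G(x-w'+[V+w])}\\
&\ge\mathbb E_V\,G\Big(x+V-\tfrac12(V+w-1)^+-\tfrac12(V+w'-1)^+\Big)\\
&\ge K-\tfrac12G'(x+1)\big(o(w)+o(w')\big).
\end{aligned}\tag{6}
$$
The first line is the Cauchy–Schwarz inequality. The second uses log-convexity, monotonicity and $[z]\ge z-(z-1)^+$. The third uses convexity of $G$ and $G'(x+V)\le G'(x+1)$.

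Now put $\xi(w):=B(x-w,\nu')=1/\mathbb E_{w'}\Gamma(w,w')$ and $\bar\xi:=\mathbb E\,\xi(w)$. Then
$$
\begin{aligned}
\bar\xi&=\tfrac12\mathbb E\big[\xi(w)^2\Gamma(w,w')+\xi(w')^2\Gamma(w',w)\big]\\
&\ge\mathbb E\big[\xi(w)\xi(w')\sqrt{\Gamma(w,w')\Gamma(w',w)}\big]\\
&\ge K\bar\xi^{\,2}-G'(x+1)\,\bar\xi\;\mathbb E[\xi(w)o(w)].
\end{aligned}
$$
The equality follows from the definition of $\xi$. The second line compares the arithmetic and geometric means, and the third uses (6) and independence.

Dividing by $K\bar\xi$, and using $K\ge G(x)$ and $\xi\le1/G(x-1)$, we obtain
$$
\bar\xi\le\frac1K+\frac{G'(x+1)}{G(x)G(x-1)}\,\mathbb E\,o(w).
$$
Inequality (5) completes the proof. ∎

**Lemma 4.** *Let $G$ be admissible at every $x\ge x_*$. Suppose that $H_d(x)\le1/G(x+1)$ holds*

*i) for all $d$ and all $x\in[x_*-1,x_*]$, and*

*ii) for $d=0$ and all $x\ge x_*$.*

*Then $H_d(x)\le1/G(x)$ for all $d$ and all $x\ge x_*$.*

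*Proof.* By Lemma 1 iii), for each $j\ge1$ and each $x$ there is a rule $w_{j,x}(\cdot)$ with values in $[-1,1]$ such that

$$
H_j(x)=\mathbb E\,H_{j-1}\big(x-w_{j,x}(b_j)\big)-a_{j,x},\qquad a_{j,x}:=\mathbb E\big(w_{j,x}(b_j)-Y_j\big)^+.\tag{7}
$$

Fix $d$ and $x\ge x_*$. Let $\tilde b$ be a copy of the data that is independent of $(b,Y)$. Going backwards in time, set
$$x_d:=x,\qquad x_{j-1}:=x_j-w_{j,x_j}(\tilde b_j).$$
Stop at the first index $\tau$ reached for which $x_\tau<x_*$ or $\tau=0$. Then $x_\tau\ge x_*-1$, and iterating (7) gives

$$
H_d(x)=\mathbb E\Big[H_\tau(x_\tau)-\sum_{j=\tau+1}^da_{j,x_j}\Big].\tag{8}
$$

We apply the same rules to the original data $b$, by setting
$$V_d:=0,\qquad V_{j-1}:=[V_j+w_{j,x_j}(b_j)].$$
Let $\nu_j$ be the distribution of $V_j$ given $\tilde b$, and let
$$\ell_j:=\mathbb E\big[(V_j+w_{j,x_j}(b_j)-1)^+\mid\tilde b\big].$$

Once $\tilde b$ is fixed, $\tau$ is a constant and the rules are fixed functions. We apply Lemma 2, in reversed order, to each outcome of $(b,Y)$ and take expectations. This gives

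$$
\sum_{j=\tau+1}^d\ell_j\le\sum_{j=\tau+1}^da_{j,x_j}.\tag{9}
$$

Given $\tilde b$, the variable $V_j$ depends only on $b_{j+1},\dots,b_d$, so it is independent of $b_j$. Also, $x_j$, $\nu_j$, $\nu_{j-1}$ and $\ell_j$ are determined by $\tilde b_{j+1},\dots,\tilde b_d$. Conditionally on these vectors, Lemma 3 therefore applies at every step before stopping, with $w=w_{j,x_j}(\tilde b_j)$ and $w'=w_{j,x_j}(b_j)$. Iterating it gives

$$
\mathbb E\Big[B(x_\tau,\nu_\tau)-\sum_{j=\tau+1}^d\ell_j\Big]\le B(x,\nu_d)=\frac1{G(x)}.\tag{10}
$$

Hypotheses i) and ii) give $H_\tau(x_\tau)\le1/G(x_\tau+1)\le B(x_\tau,\nu_\tau)$. The claim now follows from (8), (9) and (10). ∎

### 3.3 Proof of the tail bound

Lemma 4 is used twice. The first use gives a bound that does not depend on the horizon.

**Lemma 5.** *$H_d(37)<1/6$ for all $d$.*

*Proof.* Define
$$
\beta(x):=\begin{cases}\tfrac23(8-x),&x\le0,\\[2pt] \tfrac{16}3e^{-x/8},&x\ge0.\end{cases}
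$$
This function is decreasing, continuously differentiable and log-concave, with $|\beta'|\le2/3$ and $|\beta'|/\beta\le1/8$. For any $m$, the function $G(x):=1/\beta(x-m)$ is therefore a profile. It is admissible everywhere, because with $z=x-m$,
$$
\frac{G'(x+1)}{G(x)G(x-1)}=|\beta'(z+1)|\,\frac{\beta(z)\beta(z-1)}{\beta(z+1)^2}\le\tfrac23e^{3/8}<1.
$$

Let $h$ be the largest of the finitely many numbers $\mathbb E(\pm q_d-9)^+$. Choose $m$ so that $\beta(-8-m)=h+11$. We check the hypotheses of Lemma 4 with $x_*=-9$.

For $x\in[-10,-9]$,
$$
H_d(x)\le H_d(-9)+1=\mathbb Eq_d+10+\mathbb E(-q_d-9)^+\le h+11\le\beta(x+1-m).
$$
For $x\in[-9,0]$,
$$H_0(x)=-x\le11-\tfrac23(x+9)\le\beta(x+1-m),$$
and $H_0(x)=0$ for $x\ge0$.

The same checks apply to $-q$. Hence $\mathbb E(\pm q_d-x)^+\le\beta(x-m)$ for all $d$ and all $x\ge-9$.

If $m\ge9$, then $\beta$ is affine on $[-8-m,\,9-m]$, and
$$h\le\beta(9-m)=h+11-\tfrac{34}3<h,$$
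which is impossible. So $m<9$, and $H_d(37)\le\beta(28)=\frac{16}3e^{-7/2}<1/6$. ∎

**Theorem 1.** *For every reference schedule, Algorithm 1 satisfies, for all $d$ and all $t\ge0$,*
$$
\mathbb E\,\psi_d(q_d-q_{d-1};b_d)\le\mathbb E\,\psi_d(Y_d;b_d),\qquad \mathbb P(\pm q_d>42+t)\le\exp(-\varphi^t).
$$

*Proof.* The cost bound is Lemma 1 i). For the tail bound, take the profile
$$G(x):=2\zeta e^{\zeta/3},\qquad\zeta:=\varphi^{x-38}.$$
Since $\varphi=1+1/\varphi$, the exponential factors in (5) cancel. For $x\ge38$ we get
$$
\frac{G'(x+1)}{G(x)G(x-1)}=\frac{\varphi^2\ln\varphi}2\Big(\frac1\zeta+\frac\varphi3\Big)\le0.63\cdot1.54<1.
$$
Also $G(39)=2\varphi e^{\varphi/3}<6$. By Lemma 5, the hypotheses of Lemma 4 hold with $x_*=38$. Since $\varphi^3>3$,
$$\mathbb P(q_d>42+t)\le H_d(41+t)\le1/G(41+t)\le\exp(-\varphi^t).$$
Replacing $Y$ by $-Y$ gives the other tail. ∎

## 4 Enhanced rank policy

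We now make the level bounded on every path, by letting the reference schedule stay idle with a small probability.

Fix $0<\epsilon\le1/e$. Let $\chi$ be an independent random variable equal to 0 with probability $\epsilon$ and to 1 otherwise. The *enhanced rank policy* is Algorithm 1 applied to $Y:=\chi Y^*$. By (4),

$$
\sum_d\mathbb E\,\psi_d(Y_d;b_d)\le(1-\epsilon)g^{\rm F}(1,s)+\epsilon g_0.\tag{11}
$$

### 4.1 General convex costs

**Lemma 6.** *Let $L:=\Lambda(1/\epsilon)+43$. The enhanced rank policy satisfies $|q_d|\le L$ for all $d$.*

*Proof.* Suppose that $q_{d-1}\le L$. By Theorem 1, $\mathbb P(q_{d-1}>L-1)\le\epsilon$. Thus $Q\le L-1$ on $(0,1-\epsilon)$, where also $D^b\le1$.

Given $b_d=b$, the variable $Y_d$ is zero with probability at least $\epsilon$. Thus $D^b\le0$ on $(1-\epsilon,1)$, where also $Q\le L$.

It follows that $Q+D^b\le L$ everywhere, and Lemma 1 ii) gives $q_d\le L$. Induction and symmetry complete the proof. ∎

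**Theorem 2.** *Let $0<\epsilon\le1/e$ and $k=2\Lambda(1/\epsilon)+88$. For all $S\ge0$ and $s\in[0,S]$,*
$$g(kS,kS/2)\le(1-\epsilon)\,g^{\rm F}(S,s)+\epsilon\,g_0.$$

*Proof.* The case $S=0$ is trivial, so let $S=1$. By Lemma 6 and (3), the cumulative withdrawal after every hour lies in $[-L-1,L+1]=[-k/2,k/2]$. The policy is therefore feasible for $\mathbf{SP}(k,k/2)$. Theorem 1 and (11) bound its cost. ∎

The guarantee does not come from spending the larger initial stock. In every stage, the expected net withdrawal of the policy is exactly $1-\epsilon$ times that of the clairvoyant.

### 4.2 Free disposal

If surplus energy can be discarded, a constant amount of room for charging is enough, at the price of a factor 2 in the operating cost.

**Theorem 3.** *Assume Condition 2. Let $0<\epsilon\le1/e$ and $k=\Lambda(1/\epsilon)+87$. For all $S\ge0$ and $s\in[0,S]$,*
$$g(kS,kS)\le2g^{\rm F}(S,s)+2\epsilon\,g_0.$$

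*Proof.* Again let $S=1$. Let $q_d$, $H_d$, $D^b$ and $A_d$ belong to the enhanced rank policy. We build a second policy from the smaller half of its withdrawals,
$$\hat D^b(u):=D^b\big(\tfrac{1+u}2\big).$$
Set $\hat q_0:=0$. In stage $d$, perform one step of Algorithm 1 from $\hat q_{d-1}$ with $\hat D^b$ in place of $D^b$. If the result is below $-42$, raise it to $-42$ by discarding energy in the last hour. Call the outcome $\hat q_d$, and let $\hat H_d(x):=\mathbb E(\hat q_d-x)^+$.

Lemma 1 applies to each such step, since its proof does not use the interval constraint in Definition 1. By Lemma 1 i) and Condition 2, the expected cost of stage $d$ given $b_d=b$ is at most
$$\int_0^1\psi_d(\hat D^b;b)\le2\int_0^1\psi_d(D^b;b).$$
Together with (11), this gives the cost bound.

To prove feasibility, we show by induction that $\hat H_d\le2H_d$ on $\mathbb R$. This is clear for $d=0$. If $w$ is a value of $\hat D^b$, then $\int_0^1(w-\hat D^b)^+=2A_d(w,b)$. For $x\ge-42$ the discarding has no effect on $\hat H_d(x)$. So Lemma 1 iii) provides $w=w(b_d)$ with
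$$
\hat H_d(x)=\mathbb E\big[\hat H_{d-1}(x-w)-2A_d(w,b_d)\big]\le2\,\mathbb E\big[H_{d-1}(x-w)-A_d(w,b_d)\big]\le2H_d(x).
$$
For $x<-42$ we use $\mathbb P(q_d\ge-42)\ge1/2$, which follows from Theorem 1. It gives
$$
\hat H_d(x)=\hat H_d(-42)+(-42-x)\le2H_d(-42)+2\,\mathbb P(q_d\ge-42)(-42-x)\le2H_d(x).
$$

Since $H_d(L)=0$, we conclude that $-42\le\hat q_d\le L$. The cumulative withdrawal after every hour lies in $[-43,L+1]$. A full store of capacity $L+44=k$ can follow this policy by discarding 43 further units in the first hour. ∎

## 5 Investment planning

We return to problem (1) and assume that every subproblem satisfies Conditions 1 and 2. Let $(\mathbf z,\mathbf S)$ be optimal for the deterministic model, with $v^{\rm F}>0$. Let $\rho\ge e$ be any number such that

$$
\sum_{i\in\mathcal I}\pi_i\,g_{i,\mathbf z}(0,0)\le\rho\,v^{\rm F}.\tag{12}
$$

The left side is the cost of operating the deterministic plan with its storage switched off. It can be computed without solving any multistage problem.

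**Theorem 4.** *Let $k=\Lambda(\rho)+87$. In the stochastic model, the plan $(\mathbf z,k\mathbf S)$ costs at most $(k+2)v^{\rm F}$. In particular,*
$$v^{\rm F}\le v\le\big(\log_\varphi\ln\rho+89\big)\,v^{\rm F}.$$

*Proof.* The first inequality holds because foresight relaxes (2). The plan $(\mathbf z,k\mathbf S)$ is feasible because $\mathcal S$ is a cone. We apply Theorem 3 at each node with $\epsilon=1/\rho$. By (12), the plan costs at most
$$
f(\mathbf z)+k\,\kappa(\mathbf S)+2\sum_{i\in\mathcal I}\pi_i\,g^{\rm F}_{i,\mathbf z}(S_i,S_i)+2v^{\rm F}\le(k+2)\,v^{\rm F}.\qquad∎
$$

Only energy capacity is enlarged. Generation capacities and the power rating of the store are those of the deterministic plan.

## 6 Worst-case study

### 6.1 Shortage model

As is usual for prophet inequalities, the hard instances consist of events that become rarer and more expensive. Their probabilities are chosen here to follow the recursion behind (5).

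Fix $n\ge1$ and $0<\gamma\le1/2$. There are $n$ stages of one hour each. In stage $d$ a unit shortage occurs ($b_d=1$) with probability $p_d$, and otherwise $b_d=0$. With $\alpha_0:=1$ and $\alpha_d:=p_1\cdots p_d$, we set

$$
p_1:=\gamma,\qquad p_{d+1}:=\gamma^d\alpha_{d-1}\ \ (d\ge1),\qquad c_d(r;b):=(b-r)^+/\alpha_d.\tag{13}
$$

This is a linear program with right-hand-side uncertainty, and it satisfies Conditions 1 and 2.

**Lemma 7.** *Model (13) has the following properties, which remain true if the constraints $0\le r_d\le b_d$ are added.*

*i) $g(S,s)\ge(n-s)^+$.*

*ii) $g^{\rm F}(1,1)\le4\gamma$.*

*iii) $g_0\le\gamma^{-3\varphi^n}$.*

*Proof.* i) Let $r_d$ be the withdrawal of a nonanticipative policy after the history $b_1=\dots=b_d=1$. This history has probability $\alpha_d$, so the expected cost is at least $\sum_d(1-r_d)^+$. Feasibility requires $\sum_dr_d\le s$.

ii) The clairvoyant keeps its unit for the last shortage. For $j\ge2$ we have $p_{j+1}/p_j=\gamma p_{j-1}\le1/2$, so $\sum_{j>d}p_j\le2p_{d+1}$ for $d\ge1$. The expected cost is at most
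$$\sum_d\frac{2p_dp_{d+1}}{\alpha_d}=2\sum_d\gamma^d\le4\gamma.$$

iii) Write $\alpha_d=\gamma^{m_d}$. Then $m_0=0$, $m_1=1$ and $m_{d+1}=m_d+m_{d-1}+d$. The numbers $m_d+d+2$ satisfy the Fibonacci recursion with initial values 2 and 4, so $m_d\le3\varphi^d$. Finally,
$$g_0=\sum_{d=1}^n\frac1{\alpha_{d-1}}\le\frac2{\alpha_{n-1}}\le\frac1{\alpha_n}.\qquad∎$$

### 6.2 Results

**Theorem 5.** *Let $\epsilon$ satisfy $\Lambda(1/\epsilon)\ge8$.*

*i) There is an instance with $g(k,s)>(1-\epsilon)g^{\rm F}(1,1)+\epsilon g_0$ whenever $0\le s\le k\le2\Lambda(1/\epsilon)-16$.*

*ii) There is an instance satisfying Condition 2 with $g(k,k)>2g^{\rm F}(1,1)+2\epsilon g_0$ whenever $0\le k\le\Lambda(1/\epsilon)-8$.*

*iii) As $\rho\to\infty$, the supremum of $v/v^{\rm F}$ over the problems of Section 5 that satisfy (12) is $(1+o(1))\log_\varphi\ln\rho$.*

*Proof.* For i) and ii), take $\gamma=e^{-4}$ and $n=\lfloor\Lambda(1/\epsilon)\rfloor-6$. Then $\ln(1/\epsilon)\ge\varphi^{n+6}>17\varphi^n$, and therefore

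$$
8\gamma+2\epsilon\,\gamma^{-3\varphi^n}\le8e^{-4}+2e^{-5}<\tfrac12.\tag{14}
$$

i) We join three independent parts.

- The first is model (13) with $0\le r_d\le b_d$.
- The second is one stage in which a withdrawal in $[0,1]$ is free and any other withdrawal is forbidden.
- The third is the mirror image of the first, with cost $(b_d+r_d)/\alpha_d$ for $-b_d\le r_d\le0$. Here $b_d=1$ is a surplus that is costly unless it is stored.

The clairvoyant starts full and empties its store in the middle stage. By Lemma 7 and symmetry, $g^{\rm F}(1,1)\le8\gamma$ and $g_0\le2\gamma^{-3\varphi^n}$.

A nonanticipative policy pays at least $(n-s)^+$ in the first part. With probability at least $1-3\gamma\ge1/2$, that part contains no shortage. The third part then begins with at most $k-s+1$ units of free room. The mirror image of Lemma 7 i) gives
$$
g(k,s)\ge(n-s)^++\tfrac12(n-k+s-1)^+\ge\tfrac12(2n-k-1)\ge\tfrac12,
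$$
because $k\le2n-2$. Comparison with (14) proves i).

ii) In model (13) we have $g(k,k)\ge n-k\ge1$. By Lemma 7 and (14), $2g^{\rm F}(1,1)+2\epsilon g_0<1/2$.

iii) The upper bound is Theorem 4. For the lower bound, take one node of weight 1, with $f=0$ and $\kappa(S)=S$. Use model (13) with $\gamma=1/(4n)$. Lemma 7 gives
$$v\ge\min_{S\ge0}\{S+(n-S)^+\}=n,\qquad v^{\rm F}\le1+1/n,$$
so $v/v^{\rm F}\ge n-1$.

The first stage costs the clairvoyant at least $(1-S)^+$, so $v^{\rm F}\ge1$. Hence (12) holds whenever $3\varphi^n\ln(4n)\le\ln\rho$. The largest such $n$ is $(1-o(1))\Lambda(\rho)$. ∎

The scenario structure of [14] also allows each day to depend on a Markov state. Our last result shows that the bounds do not extend to arbitrary transition probabilities.

**Proposition 1.** *For every $n\ge3$ there is an instance satisfying Condition 2, driven by a two-state Markov chain, such that*

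*i) $g_0-g^{\rm F}(1,1)\ge n-1/n$, while $g_0-g(k,s)\le k$ for all $0\le s\le k$;*

*ii) the one-node investment problem with $f=0$ and $\kappa(S)=S$ satisfies (12) with $\rho=n$, and $v/v^{\rm F}\ge\rho-1$.*

*Proof.* Let $\gamma=n^{-2}$ and $b_0=1$. State 1 persists with probability $\gamma$, and state 0 is absorbing. Take $c_d(r;b)=(b-r)^+/\gamma^d$ for $d=1,\dots,n$. Then $g_0=n$, and the proof of Lemma 7 i) gives $g(k,s)\ge(n-s)^+$.

A clairvoyant that keeps its unit for the last shortage pays in stage $d$ only when $b_{d+1}=1$. Hence $g^{\rm F}(1,1)\le n\gamma=1/n$, which proves i). As in Theorem 5 iii), we have $v\ge n$ and $1\le v^{\rm F}\le1+1/n$, which proves ii). ∎

## 7 Conclusions

Under stage-wise independence, the storage multiple that replaces perfect foresight up to a fraction $\epsilon$ of the savings lies between $2\log_\varphi\ln(1/\epsilon)-16$ and $2\log_\varphi\ln(1/\epsilon)+88$. A deterministic investment model can underestimate the optimal cost by a factor $(1+o(1))\log_\varphi\ln\rho$ and by no more. With Markov dependence the factor can be linear in $\rho$.

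The additive constants have not been optimised, and they are too large to serve as a sizing rule. Open questions include (1) the best guarantee for small multiples, (2) several stores or ramping limits between stages, and (3) Markov chains whose transition probabilities are all bounded away from zero.
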